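# Nearly Greedy Orthogonal Matching Pursuit in Nearly Linear Time on One-Dimensional Local Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*— With short atoms, an iteration of Matching Pursuit changes only a few inner products. The projection in Orthogonal Matching Pursuit (OMP) can change all of them, so standard implementations take at least quadratic time to select a fixed fraction of $N$ atoms.**

**This paper shows that exact projections do not force this cost. We consider frames of one-dimensional atoms with bounded overlap and bounded frame ratio, and count exact arithmetic operations. If selection may miss the largest inner product by a factor $1-\varepsilon$, a complete run of OMP to relative error $\delta$ costs $O(N\varepsilon^{-2}\log^4N\log(2/\delta))$, however ill conditioned the selected atoms are. The factor $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}\sqrt{\ln(1+\kappa)}$, where $\kappa$ is the condition number of their Gram matrix. A corresponding bound holds in expectation for exact selection after a small random rescaling of the atoms. The last two bounds rest on a new locality theorem for Gram–Schmidt orthogonalisation in an arbitrary order. Conversely, under the Orthogonal Vectors hypothesis and with polylogarithmic overlap, the order $N/\varepsilon$ admits no polynomial improvement for $\varepsilon=N^{-\alpha}$, $0<\alpha\le1$. In particular, unperturbed OMP then needs time $N^{2-o(1)}$ in the worst case.**

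***Index Terms*— Sparse Approximation, Orthogonal Matching Pursuit, Conjugate Directions, Local Dictionaries, Smoothed Analysis, Fine-Grained Complexity.**

## I. Introduction

Long signals are commonly approximated with atoms that are much shorter than the signal. Matching Pursuit (MP) [1] is well suited to such dictionaries. Subtracting an atom affects only the atoms that overlap it, so the cost of an iteration need grow only logarithmically with the number $N$ of atoms [2], [3]. Orthogonal Matching Pursuit (OMP) [4] generally approximates better, but it revises all coefficients in every iteration. Its standard implementations spend at least $N$ operations per selected atom.

Blumensath and Davies [5] sought the accuracy of OMP at the cost of MP. They expressed OMP through conjugate directions and obtained Gradient Pursuit by using a cheaper direction. Their conclusion names one remaining disadvantage: the local updates of MP are lost. They also suggest, to explain an audio experiment, that a new atom has little effect on most of the optimal coefficients.

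The closest later work is LocOMP [6], which restores local updates by projecting only in a neighbourhood of the new atom. It performs very well in experiments, but its residual need not be orthogonal to the selected atoms, so the theory of OMP does not directly apply. Hashing has been used to accelerate selection in a related algorithm under a restricted isometry assumption [7]. Decay estimates for inverses and factors of banded matrices [8], [9] can justify local computation when the selected Gram matrix has a small condition number $\kappa$. The decay length in [8] is of order $\sqrt\kappa$, however, and even a tight frame can contain very ill conditioned subsets.

We keep the global projection and obtain three results for dictionaries of *width* $w$. The width is a rank parameter, and is at most twice the number of atoms that overlap at one sample.

1) **Locality.** In whatever order the atoms are orthogonalised, the total energy that the orthonormal vectors carry across a cut of rank $w$ is at most $2w\ln(1+\kappa)$ (Theorem 1).

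2) **Fast pursuit.** For a frame with bounded frame ratio, OMP with selection within a factor $1-\varepsilon$ costs $Nw^2/\varepsilon^2$ arithmetic operations in total, up to logarithms in $N$ and the target error. No assumption is made on the signal, the coherence or $\kappa$. For polynomial $\kappa$, the cost is also at most $Nw^{5/2}/\varepsilon$, up to logarithms, and a similar expected bound holds for exact selection among randomly rescaled atoms (Theorem 2).

3) **A matching lower bound.** Under a standard complexity hypothesis, the order $N/\varepsilon$ is optimal up to subpolynomial factors when $w$ is polylogarithmic, $\kappa$ is polynomial and $\varepsilon=N^{-\alpha}$ with $0<\alpha\le1$ (Theorem 3).

One Cholesky factorisation of size $N$ and bandwidth $w$ already takes order $Nw^2$ operations. For fixed $\varepsilon$ and frame ratio, the entire pursuit thus costs about as much as one banded least squares problem. To our knowledge, no subquadratic bound was known for exact projections without a conditioning assumption on the selected atoms.

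### A. Paper Overview

Section II defines the pursuit and the dictionaries. Section III proves the locality theorem. The algorithm is developed in Section IV and its cost is bounded in Section V. Section VI gives the lower bound, and Section VII discusses limitations.

### B. Notation

The dictionary $\mathbf\Phi\in\mathbb R^{M\times N}$ has columns $\phi_i$ and is a frame:

$$A\|\mathbf v\|^2\le\|\mathbf\Phi^T\mathbf v\|^2\le B\|\mathbf v\|^2\quad\text{for all }\mathbf v,\qquad A>0 .$$

The frame ratio is $\chi=B/A$. It equals one for a union of orthonormal bases. Unmarked norms are Euclidean or spectral. For an index set $I$, the matrix $\mathbf\Phi_I$ contains the atoms in $I$, $\mathbf G_I=\mathbf\Phi_I^T\mathbf\Phi_I$, and $\mathbf P_I$ is the orthogonal projector onto their span. We put $L=\lceil\log_2N\rceil+1$. An operation is an exact real arithmetic operation, square root or comparison. All implied constants in upper bounds are absolute.

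## II. Orthogonal Matching Pursuit and Local Dictionaries

After $\Gamma^n=\{i_1,\dots,i_n\}$ has been selected for a signal $\mathbf x\ne\mathbf0$, write

$$\mathbf r^n=\mathbf x-\mathbf P_{\Gamma^n}\mathbf x,\qquad \mathbf g^n=\mathbf\Phi^T\mathbf r^n,\qquad E_n=\|\mathbf r^n\|^2 .$$

We call the entries of $\mathbf g^n$ correlations. For $0\le\varepsilon<1$, a run of *$\varepsilon$-OMP* is any sequence with

$$|g^{n-1}_{i_n}|\ge(1-\varepsilon)\|\mathbf g^{n-1}\|_\infty .\tag{1}$$

This is the weak orthogonal greedy algorithm of [10], whose approximation and recovery guarantees [10], [11] therefore apply. The case $\varepsilon=0$ is OMP.

A run stops after a prescribed number of steps, or earlier if $\|\mathbf r^n\|\le\delta\|\mathbf x\|$, where $0<\delta<1$. It returns the indices and their least squares coefficients $\mathbf y$. We denote its length by $k$ and the condition number of $\mathbf G_{\Gamma^k}$ by $\kappa$. Each selected atom has non-zero correlation, so the selected atoms are linearly independent.

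Split $\{1,\dots,N\}$ into two intervals as evenly as possible, and continue down to singletons. The resulting *blocks* form a tree with $L$ levels. The dictionary has *width* $w\ge1$ if

$$\operatorname{rank}(\mathbf\Phi_I^T\mathbf\Phi_{I^c})\le w\tag{2}$$

for every block $I$. We may assume $w\le 2N$.

For computation we stop splitting at blocks of size at most $w$, which leaves $O(N/w)$ nodes. If $I$ has children $I_1,I_2$, a bar denotes the block diagonal matrix formed from the children. For example, $\bar{\mathbf G}_I=\operatorname{diag}(\mathbf G_{I_1},\mathbf G_{I_2})$. Condition (2) gives the standard hierarchically semiseparable representation [12]:

$$\mathbf U_I=\bar{\mathbf U}_I\mathbf R_I,\qquad \mathbf G_I=\bar{\mathbf G}_I+\bar{\mathbf U}_I\mathbf C_I\bar{\mathbf U}_I^T .\tag{3}$$

Indeed, one may take any $\mathbf U_I\in\mathbb R^{|I|\times w}$ with the same range as $\mathbf\Phi_I^T\mathbf\Phi_{I^c}$. The *generators* are $\mathbf R_I,\mathbf C_I$ at internal nodes and $\mathbf U_I,\mathbf G_I$ at leaves. They occupy $O(Nw)$ numbers and do not depend on the signal. For local atoms they are explicit.

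*Lemma 1:* Suppose that each atom vanishes outside an interval, and that no sample belongs to more than $\rho$ of these intervals. Order the atoms by left endpoint. Then the dictionary has width $2\rho$, with generators consisting of zeros, ones and inner products of atoms.

*Proof:* Let $\mathrm{In}(I)$ contain the atoms preceding $I$ whose interval meets that of an atom in $I$. Let $\mathrm{Out}(I)$ contain the atoms of $I$ whose interval meets that of an atom following $I$. The intervals in $\mathrm{In}(I)$ all contain the left endpoint of the first atom in $I$. Those in $\mathrm{Out}(I)$ all contain the left endpoint of the first atom after $I$. Both sets therefore have size at most $\rho$.

Give $\mathbf U_I$ the columns $\mathbf\Phi_I^T\phi_j$ for $j\in\mathrm{In}(I)$ and the unit vectors $\mathbf e_i$ for $i\in\mathrm{Out}(I)$, padded with zero columns. Their span contains the range of $\mathbf\Phi_I^T\mathbf\Phi_{I^c}$. Restricted to a child, each column is zero or is a column of that child's matrix. Finally,

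$$\mathbf\Phi_{I_1}^T\mathbf\Phi_{I_2}=\sum_{i\in I_1\cap\mathrm{In}(I_2)}\mathbf e_i(\mathbf\Phi_{I_2}^T\phi_i)^T,$$

and $I_1\cap\mathrm{In}(I_2)\subset\mathrm{Out}(I_1)$. This proves (2) and (3). ∎

The lemma covers unions of local cosine bases, as well as Gabor and shift-invariant frames with compact windows. Each additional basis of compactly supported wavelets adds $O(\log M)$ to the overlap.

## III. Locality of the Conjugate Directions

In this section $\phi_{i_1},\dots,\phi_{i_k}$ is any linearly independent sequence. It need not be greedy. Let $\mathbf q_1,\dots,\mathbf q_k$ be its Gram–Schmidt orthonormalisation, and write $\mathbf q_n=\mathbf\Phi\mathbf d_n$ with $\mathbf d_n$ supported on $\Gamma^n$. Up to scale, the $\mathbf d_n$ are the conjugate directions of [5].

A single $\mathbf q_n$ can extend over the whole signal. The next theorem limits how often this happens.

*Theorem 1:* For any index set $I$ satisfying (2),

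$$\sum_{n:\ i_n\notin I}\|\mathbf P_I\mathbf q_n\|^2\le\Lambda:=2w\ln(1+\kappa).\tag{4}$$

*Proof:* Define

$$\mathbf v_n=\mathbf P_I\mathbf\Phi_{I^c}(\mathbf d_n)_{I^c},\qquad \mathbf S_n=\mathrm{Id}+\sum_{m\le n}\mathbf v_m\mathbf v_m^T .$$

Fix $n$ with $i_n\notin I$, and put $\mathbf p=\mathbf P_I\mathbf q_n$. Every $j\in\Gamma^n\cap I$ was selected before step $n$, so $\langle\mathbf p,\phi_j\rangle=\langle\mathbf q_n,\phi_j\rangle=0$. Hence

$$\langle\mathbf p,\mathbf v_m\rangle=\langle\mathbf p,\mathbf q_m\rangle\qquad(m\le n).$$

Bessel's inequality now gives $\mathbf p^T\mathbf S_n\mathbf p\le2\|\mathbf p\|^2$, and the case $m=n$ gives $\langle\mathbf p,\mathbf v_n\rangle=\|\mathbf p\|^2$. By the Cauchy–Schwarz inequality,

$$\|\mathbf p\|^4\le(\mathbf p^T\mathbf S_n\mathbf p)(\mathbf v_n^T\mathbf S_n^{-1}\mathbf v_n).$$

We conclude with the determinant argument familiar from recursive least squares [13]:

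$$\|\mathbf p\|^2\le2\mathbf v_n^T\mathbf S_n^{-1}\mathbf v_n=2\Big(1-\frac{\det\mathbf S_{n-1}}{\det\mathbf S_n}\Big)\le2\ln\frac{\det\mathbf S_n}{\det\mathbf S_{n-1}} .$$

The determinants never decrease, so the sum in (4) is at most $2\ln\det\mathbf S_k$.

The matrix $\mathbf V=[\mathbf v_1,\dots,\mathbf v_k]$ has rank at most $w$, because $\mathbf P_I\mathbf\Phi_{I^c}$ and $\mathbf\Phi_I^T\mathbf\Phi_{I^c}$ have the same kernel. Orthonormality of the $\mathbf q_n$ gives $\|[\mathbf d_1,\dots,\mathbf d_k]\|^2=\|\mathbf G_{\Gamma^k}^{-1}\|$. Therefore

$$\|\mathbf V\|^2\le\|\mathbf\Phi_{\Gamma^k\setminus I}\|^2\,\|\mathbf G_{\Gamma^k}^{-1}\|\le\kappa,$$

and $\det\mathbf S_k\le(1+\kappa)^w$. ∎

Applying the theorem at all scales bounds the total movement of the correlations.

*Corollary 1:* If the dictionary has width $w$, then for $0\le m<k$,

$$\sum_{n=m+1}^k\|\mathbf g^n-\mathbf g^{n-1}\|_1\le L\sqrt{\Lambda BNE_m}.\tag{5}$$

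*Proof:* Write $\mathbf r^{n-1}-\mathbf r^n=z_n\mathbf q_n$, so that $\sum_{n>m}z_n^2\le E_m$. The full index set is the disjoint union of $\{i_n\}$ and the siblings $I'$ of the non-root blocks $I$ containing $i_n$. By Cauchy–Schwarz and (4), the blocks at any one depth contribute at most

$$\sum_I\ \sum_{n>m:\ i_n\in I}|z_n|\sqrt{|I'|B}\,\|\mathbf P_{I'}\mathbf q_n\|\le\sqrt{E_m}\Big(B\Lambda\sum_I|I'|\Big)^{1/2}\le\sqrt{\Lambda BNE_m}.$$

There are $L-1$ such depths. The coordinates $i_n$ contribute at most $\sqrt B\sum_{n>m}|z_n|\le\sqrt{BNE_m}$, and $\Lambda>1$. ∎

## IV. The Lazy Pursuit Framework

The algorithm holds the exact projection implicitly. It keeps an explicit estimate of each correlation, and revises the estimate only when the correlation has moved appreciably or is a contender for selection.

### A. Implicit Projection

Append the column $\mathbf\Phi_I^T\mathbf x$ to each $\mathbf U_I$. Extending $\mathbf R_I$ accordingly and padding $\mathbf C_I$ with zeros preserves (3). At the root, $\mathbf U\mathbf e=\mathbf\Phi^T\mathbf x$, where $\mathbf e$ is the last unit vector.

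For the current set $\Gamma$, let $\mathbf W_I$ be $\mathbf G_{\Gamma\cap I}^{-1}$, padded with zeros to size $|I|\times|I|$. Define

$$\mathbf H_I=\mathbf U_I^T\mathbf W_I\mathbf U_I,\qquad\mathbf F_I=\mathbf U_I-\mathbf G_I\mathbf W_I\mathbf U_I,\qquad\mathbf Z_I=\mathrm{Id}+\mathbf C_I\bar{\mathbf H}_I .$$

The following is a form of the usual hierarchical elimination.

*Lemma 2:* At every internal node $\mathbf Z_I$ is invertible. With $\mathbf T_I=\mathbf Z_I^{-1}\mathbf R_I$,

$$\mathbf W_I\mathbf U_I=\bar{\mathbf W}_I\bar{\mathbf U}_I\mathbf T_I,\qquad\mathbf F_I=\bar{\mathbf F}_I\mathbf T_I,\qquad\mathbf H_I=\mathbf R_I^T\bar{\mathbf H}_I\mathbf T_I .\tag{6}$$

*Proof:* By (3) and Sylvester's determinant identity,

$$\det\mathbf Z_I=\det\big(\mathrm{Id}+\bar{\mathbf W}_I(\mathbf G_I-\bar{\mathbf G}_I)\big)=\frac{\det\mathbf G_{\Gamma\cap I}}{\det\mathbf G_{\Gamma\cap I_1}\det\mathbf G_{\Gamma\cap I_2}}>0.$$

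Dropping the subscript, we also have

$$\mathbf U-\mathbf G\bar{\mathbf W}\bar{\mathbf U}\mathbf T=\bar{\mathbf U}(\mathbf R-\mathbf C\bar{\mathbf H}\mathbf T)-\bar{\mathbf G}\bar{\mathbf W}\bar{\mathbf U}\mathbf T=\bar{\mathbf F}\mathbf T .$$

The right side vanishes on the rows in $\Gamma\cap I$, and $\bar{\mathbf W}\bar{\mathbf U}\mathbf T$ vanishes on all other rows. These two properties characterise $\mathbf W\mathbf U$. All three identities follow. ∎

Put $\mathbf u=\mathbf e$ at the root and pass vectors down the tree by $(\mathbf u_{I_1};\mathbf u_{I_2})=\mathbf T_I\mathbf u_I$. By (6), the current correlations, coefficients and energy are

$$\mathbf g_I=\mathbf F_I\mathbf u_I,\qquad\mathbf y_I=\mathbf W_I\mathbf U_I\mathbf u_I,\qquad E=\|\mathbf x\|^2-\mathbf e^T\mathbf H_{\rm root}\mathbf e .\tag{7}$$

We store $\mathbf H_I$ at all nodes, $\mathbf Z_I^{-1}$ and $\mathbf T_I$ at internal nodes, and $\mathbf W_I$ and $\mathbf F_I$ at leaves.

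### B. Finding the Correlations That Have Moved

Each unselected atom has a tolerance $s_i>0$. Let $\mathbf\Theta$ be diagonal, with entry $s_i^{-2}$ for unselected atoms and zero for selected ones.

We keep $L$ *snapshots* of earlier states, indexed by $\ell=0,\dots,L-1$ and marked by a superscript $(\ell)$. A snapshot stores $\mathbf T_I^{(\ell)}$ at internal nodes and $\mathbf F_I^{(\ell)}$ at leaves. At every node we also store the matrix

$$\mathbf Q_I^{(\ell)}=[\mathbf F_I,-\mathbf F_I^{(\ell)}]^T\,\mathbf\Theta_I\,[\mathbf F_I,-\mathbf F_I^{(\ell)}],$$

which has size $2w+2$. By (7), its quadratic form at $(\mathbf u_I;\mathbf u_I^{(\ell)})$ equals

$$\sum_{i\in I\setminus\Gamma}(g_i-g_i^{(\ell)})^2/s_i^2 .\tag{8}$$

Let $\mathbf T_{I,j}$ be the half of $\mathbf T_I$ belonging to child $I_j$, and set $\mathbf Y_j=\operatorname{diag}(\mathbf T_{I,j},\mathbf T^{(\ell)}_{I,j})$. Then (6) gives

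$$\mathbf Q_I^{(\ell)}=\mathbf Y_1^T\mathbf Q_{I_1}^{(\ell)}\mathbf Y_1+\mathbf Y_2^T\mathbf Q_{I_2}^{(\ell)}\mathbf Y_2 .\tag{9}$$

A *test* against snapshot $\ell$ lists all $i\notin\Gamma$ with $|g_i-g_i^{(\ell)}|>s_i/(2L)$, together with their correlations. We define its *size* as

$$J=\sum_{i\notin\Gamma}\min\Big\{1,\ \frac{4L^2(g_i-g_i^{(\ell)})^2}{s_i^2}\Big\}.\tag{10}$$

*Lemma 3:* The structure occupies $O(NwL)$ numbers and supports the operations of Table I.

**TABLE I. Costs of the basic operations.**

| Operation | Cost |
|---|---|
| Build, with all snapshots equal to the present state | $O(Nw^2L)$ |
| Evaluate one $g_i$ | $O(w^2L)$ |
| Insert an atom, or change one entry of $\mathbf\Theta$ | $O(w^2L^2)$ |
| Move one snapshot to the present | $O(w^2L)$ per intervening insertion |
| Perform a test of size $J$ | $O(w^2(1+LJ))$ |

*Proof:* Each of the $O(N/w)$ nodes holds $O(L)$ matrices of size $O(w)$. They are built upwards from (6) and (9). A correlation is evaluated along one path using (7).

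An insertion affects only the nodes containing the new index. At such a node, the bordering formula for an inverse changes $\mathbf W_I$ by rank one. Hence $\mathbf H_I,\mathbf F_I,\mathbf Z_I,\mathbf Z_I^{-1}$ and $\mathbf T_I$ change by rank at most one, and $\mathbf Q_I^{(\ell)}$ by rank at most two. Changing an entry of $\mathbf\Theta$ changes $\mathbf Q_I^{(\ell)}$ by rank at most one, again along one path.

We work upwards from the leaf using (6), (9) and the Sherman–Morrison formula. If each factor of a product changes by bounded rank, the change of the product is obtained from a bounded number of matrix–vector and outer products. Before moving up, we refactor each change by at most two steps of Gaussian elimination, so the number of rank-one terms does not grow. The cost is $O(w^2)$ per node and snapshot.

To move a snapshot, only nodes containing a newly inserted index need attention. There we copy $\mathbf T_I$ or $\mathbf F_I$, and fill the four blocks of $\mathbf Q_I^{(\ell)}$ with signed copies of its upper left block.

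A test starts at the root and opens a node only if (8) exceeds $(2L)^{-2}$. In an opened leaf, all entries are computed. No required index is missed. The indices in an opened node contribute at least one to (10), so at most $J$ nodes are opened at each depth. Each costs $O(w^2)$. ∎

### C. Lazy Orthogonal Matching Pursuit

Tests follow a dyadic schedule. We take this device from robust interior point methods, in particular from Dong, Lee and Ye [14], who use it with random sketches for linear programs of small treewidth. Here the forms (8) replace the sketches, and the tolerances adapt to the selection.

The estimates $\hat g_i$ of the unselected atoms are held in a heap with keys $|\hat g_i|+s_i$. The algorithm is as follows.

1) Set $n=0$ and $\Gamma=\emptyset$.

2) Begin a *phase*. Set $m=n$ and $\tau=\sqrt{AE_m/(2N)}$. For $i\notin\Gamma$, set $s_i=\tau$ and $\hat g_i=g_i^m$. Build the structure and the heap.

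3) Repeat the following with $n:=n+1$.

   a) Remove atoms in decreasing order of key and evaluate $g_i^{n-1}$. Stop as soon as no remaining key exceeds the largest evaluated modulus by more than $\varepsilon\tau$. Call this modulus $\gamma_n$, and let $i_n$ attain it.

   b) For every other removed atom, set $\hat g_i=g_i^{n-1}$, halve $s_i$ if $s_i>\varepsilon\tau/2$, and return the atom to the heap.

   c) Insert $i_n$ into $\Gamma$.

   d) If the stopping rule holds, output the indices and $\mathbf y$. Otherwise, if $E_n<E_m/2$, go to 2).

   e) For each $\ell$ such that $2^\ell$ divides $n-m$, test against snapshot $\ell$, which holds state $n-2^\ell$. Set $\hat g_i=g_i^n$ for the listed atoms, and move the snapshot to the present.

*Lemma 4:* The algorithm performs $\varepsilon$-OMP. In step 3b), at most one atom does not have its tolerance halved. Every atom treated in that step satisfies, before halving,

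$$\gamma_n-|g_i^{n-1}|\le2s_i .\tag{11}$$

*Proof:* We first show that $|g_i^n-\hat g_i|\le s_i$ whenever a selection is made from state $n$. Suppose that the most recent assignment was $\hat g_i=g_i^t$. A change of $s_i$ is always accompanied by an assignment. Thus all tests at times in $(t,n]$ used the current $s_i$, and none listed $i$. The interval $(t-m,n-m]$ is a disjoint union of at most $2L$ dyadic intervals. Each was tested at its right end, so the correlation changed by at most $s_i/(2L)$ across it. The claim follows.

Consequently, the key of atom $i$ in step 3a) lies between $|g_i^{n-1}|$ and $|g_i^{n-1}|+2s_i$. This gives $\|\mathbf g^{n-1}\|_\infty\le\gamma_n+\varepsilon\tau$. Within a phase,

$$\|\mathbf g^{n-1}\|_\infty\ge\sqrt{AE_{n-1}/N}\ge\tau,\tag{12}$$

and (1) follows. For $\varepsilon=0$ the bound (12) is not needed.

If a removed atom has $s_i\le\varepsilon\tau/2$, then $|g_i^{n-1}|+\varepsilon\tau$ is at least its key. It is therefore the last atom removed.

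Finally, every removed atom has key at least $\gamma_n$. For atoms removed before $i_n$, this follows from the ordering. For those removed afterwards, it holds because the search had not stopped. This proves (11). ∎

## V. Computational Complexity

*Theorem 2:* Let $\mathbf\Phi$ be a frame of width $w$. Suppose that its generators, $A$, $\mathbf\Phi^T\mathbf x$ and $\|\mathbf x\|$ are given, and put

$$T_0=Nw^2L^4\log_2(2/\delta).$$

The algorithm stores $O(NwL)$ numbers and has the following operation counts.

a) For $0<\varepsilon<1$ and every signal, it performs $\varepsilon$-OMP at cost

$$O\left(T_0\min\Big\{\frac{\chi}{\varepsilon^2},\ \frac{\sqrt{\chi w\ln(1+\kappa)}}{\varepsilon}\Big\}\right).\tag{13}$$

b) Fix the signal and $0<\sigma\le1/(4L)$. Multiply atom $i$ by $\omega_i=e^{-\sigma\xi_i}$, where the $\xi_i$ are independent exponential variables of mean one. With $\varepsilon=0$, the algorithm performs exact OMP on the rescaled dictionary at expected cost

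$$O\left(\frac{T_0}{\sigma}\ \mathbb E\sqrt{\chi w\ln(1+\kappa)}\right).\tag{14}$$

Here $A$, $\chi$ and $\kappa$ refer to the unscaled atoms.

*Proof:* There are at most $2\log_2(2/\delta)$ phases. By Lemmas 3 and 4, a phase with $h$ halvings costs

$$O\Big(w^2L^2(N+h)+w^2L\sum_{\rm tests}J\Big),\tag{15}$$

including the heap operations. For each $\ell$, the time intervals tested within a phase are disjoint. Note also that $BE_m/\tau^2=2\chi N$.

*Part a).* Tolerances stay above $\varepsilon\tau/4$, so $h\le N\log_2(4/\varepsilon)=O(N/\varepsilon)$.

Because the projections are exact and nested, for $t<n$ we have

$$\|\mathbf g^n-\mathbf g^t\|^2\le B\|\mathbf r^n-\mathbf r^t\|^2=B(E_t-E_n).$$

These bounds telescope for each $\ell$. Hence (10) gives

$$\sum_{\rm tests}J\le L\Big(\frac{8L}{\varepsilon\tau}\Big)^2BE_m=\frac{128\chi NL^3}{\varepsilon^2}.$$

Alternatively, the inequality $\min\{1,a^2\}\le|a|$ and Corollary 1 give

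$$\sum_{\rm tests}J\le L\,\frac{8L}{\varepsilon\tau}\,L\sqrt{\Lambda BNE_m}=\frac{8NL^3\sqrt{2\chi\Lambda}}{\varepsilon}.$$

Substitution in (15) proves (13).

*Part b).* Rescaling changes only the leaf generators. We keep the notation $\mathbf g^n=\mathbf\Phi^T\mathbf r^n$, so that the algorithm sees the values $\omega_ig_i^n$. For a given index sequence, the residuals, the phases and the stopping time do not depend on the gains $\omega_i$. Ties for the largest correlation have probability zero.

Let $\mathcal G$ be the event that all $\omega_i\ge1/2$. Its complement has probability at most $N2^{-1/\sigma}\le N^{-3}$. Every run costs $O(N^2w^2L^2)$, so the complement makes a negligible contribution. On $\mathcal G$, (12) gives $\gamma_n\ge\tau/2$.

We now use the memorylessness of exponential perturbations, as in [15]. Condition on the history $\mathcal H_n$, which consists of $i_1,\dots,i_n$ and their gains. It determines $\gamma_1,\dots,\gamma_n$. The only restrictions it places on an unselected gain are

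$$\omega_j|g_j^{t-1}|\le\gamma_t\qquad(t\le n).$$

They amount to $\xi_j\ge c_j$, for a number $c_j\ge0$ determined by $\mathcal H_n$. Thus $\xi_j-c_j$ is conditionally exponential with mean one. Put $\mu_j^n=1-e^{-\sigma(\xi_j-c_j)}$. Then

$$\gamma_t-\omega_j|g_j^{t-1}|\ge\gamma_t\mu_j^n\quad(t\le n),\qquad \Pr(\mu_j^n\le u\mid\mathcal H_n)\le\frac{2u}{\sigma}.\tag{16}$$

The probability bound follows from $-\ln(1-u)\le2u$ for $u\le1/2$, and is trivial for larger $u$.

A tolerance either equals $\tau$ or was last halved in a step where (11) held. On $\mathcal G$, after step 3b) of iteration $n$, we therefore have

$$s_j\ge\tau\mu_j^n/8\qquad(j\notin\Gamma^n).\tag{17}$$

Let $\mu_*$ be the smallest $\mu_j^n$ in the run, or one if there is none. A union bound gives $\Pr(\mu_*\le u)\le2N^2u/\sigma$. By (17), every phase has $h\le N\log_2(8/\mu_*)$ on $\mathcal G$. This bound has expectation $O(N\log(N/\sigma))$, so the halvings are covered by (14).

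Consider a test at time $n$ and level $\ell$. Its occurrence is determined by $\mathcal H_n$, as are the numbers

$$X_j=16L\,|g_j^n-g_j^{n-2^\ell}|/\tau .$$

By (10), (16) and (17),

$$\mathbb E[J\mathbf 1_{\mathcal G}\mid\mathcal H_n]\le\sum_{j\notin\Gamma^n}\int_0^1\Pr\big(\mu_j^n\le X_j/\sqrt u\ \big|\ \mathcal H_n\big)\,du\le\frac4\sigma\sum_jX_j .$$

Corollary 1 holds for every index sequence. In every realisation, the sum of the $X_j$ over all tests of a phase is thus at most $16NL^3\sqrt{2\chi\Lambda}$. Summing over phases and taking expectations in (15) proves (14). ∎

In the setting of Lemma 1, $\mathbf\Phi$ has at most $\rho M$ non-zero entries. Forming $\mathbf\Phi^T\mathbf x$ is therefore within these bounds.

## VI. A Lower Bound

The Orthogonal Vectors (OV) problem gives two sets of $\nu$ vectors in $\{0,1\}^d$, with $d=\lceil\log_2^2\nu\rceil$. It asks whether some $\mathbf u$ in the first set is orthogonal to some $\mathbf v$ in the second. The *OV hypothesis* states that no bounded-error algorithm solves this in time $O(\nu^{2-c})$ for any $c>0$.

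In the word RAM model, the hypothesis follows from the randomised Strong Exponential Time Hypothesis [16]. Our reduction produces rational numbers with $O(\log N)$ bits. It is valid both in that model and for arithmetic operation counts, with the hypothesis read in the corresponding model.

*Theorem 3:* Assume the OV hypothesis, and fix $0<\alpha\le1$ and $c>0$. No algorithm for $\varepsilon$-OMP with $\varepsilon=N^{-\alpha}$ and $\delta=N^{-3}$ runs in time $O(N^{1+\alpha-c})$. This holds even if only the final set $\Gamma^k$ is required, and the time bound is demanded only for inputs on which

1) the atoms have unit norm and $\chi\le7$;

2) the lengths and the overlap of the atoms are $O(\log^4N)$;

3) every admissible run has $\kappa=O(N^2)$.

On these inputs, Theorem 2a) gives $N^{1+\alpha}\log^{O(1)}N$ operations. Since OMP is an admissible run, the case $\alpha=1$ shows that exact OMP needs time $N^{2-o(1)}$. An iteration of MP on the same inputs has polylogarithmic cost.

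*Proof:* The notation introduced in this proof is local to it. We may assume $d\ge5$, and we remove duplicates from each set. Put $D=5d$ and define vectors in $\{\pm1\}^D$ by

$$\mathbf a(\mathbf u)=(\mathbf1-2\mathbf u,\ \mathbf1,\ 2\mathbf u-\mathbf1,\ \mathbf1,\ \mathbf1),\qquad\mathbf p(\mathbf v)=(\mathbf1,\ \mathbf1-2\mathbf v,\ \mathbf1-2\mathbf v,\ \mathbf1,\ \mathbf1).$$

Their inner product is $3d-4\langle\mathbf u,\mathbf v\rangle$. It equals $3d$ for an orthogonal pair, and otherwise has modulus at most $3d-4$. Also, $|\langle\mathbf p(\mathbf v),\mathbf p(\mathbf v')\rangle|\le D-2$ for $\mathbf v\ne\mathbf v'$.

*Construction.* Let $S=2^h$, to be chosen later. Divide each set into $\lceil\nu/S\rceil$ groups of size at most $S$. For each pair of groups, one from each set, we build a *module* on its own segment of the time axis. Set

$$K=4D,\qquad\beta=2K^2-D,\qquad\eta=\frac1{S\beta},\qquad\zeta=1-(d-4)\eta,$$

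and suppose for now that $\varepsilon\le\eta/4$.

A module has consecutive sites $s=0,\dots,S-1$. Each site has $D$ *track* samples, with unit vectors $\mathbf e_{s,1},\dots,\mathbf e_{s,D}$, followed by some private samples. We assign the vectors of each group to distinct sites. There are four kinds of atom.

- The *links* are $K(\mathbf e_{s,j}-\mathbf e_{s-1,j})$ for $1\le s<S$ and $1\le j\le D$. A link has level $\ell$ if $s$ is an odd multiple of $2^\ell$.
- Each $\mathbf v$ has two *controls*. They carry the patterns $\pm\mathbf p(\mathbf v)$ on the track samples of its site. Each also has ones on $\beta$ private samples of its own.
- Each $\mathbf u$ has two *probes*, with patterns $\pm2\mathbf a(\mathbf u)$. Each has ones on $2K^2-4D$ private samples of its own.
- Every sample has a *spike* of height $K$.

On the private samples of a control or probe, the signal is constant, with sum $1$ for a control and $\zeta$ for a probe. On every track the signal is

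$$\sum_{\ell<h}4^{h-\ell}\psi_\ell(s),$$

where $\psi_\ell(s)\in\{\pm1\}$ changes sign exactly across the links of level $\ell$. Thus $\psi_\ell$ is constant on aligned blocks of $2^\ell$ sites, and has mean zero on aligned blocks of $2^{\ell+1}$ sites.

All atoms except the spikes have squared norm $2K^2$. To equalise the norms, duplicate every sample in the signal and the atoms, except that each spike is replaced by two separate spikes of height $2K$. As long as no spike is selected, this simply doubles every correlation, so we analyse the original system.

After division by $2K$, the new atoms are rational unit vectors. The spikes give $A\ge1$. The spikes, the links and the remaining atoms contribute at most $1$, $2$ and $4$ to $B$. A site has $O(D^2)$ samples.

The modules are mutually orthogonal, and a selected atom satisfies (1) within its own module. We can therefore follow one module at a time.

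*The links are selected first.* Suppose that the selected atoms are all links of level below $\ell$ and a proper subset of those of level $\ell$. Put $a=4^{h-\ell}\ge4$. On a track, the residual is the average of the signal over each run of linked sites. It equals $\sum_{j>\ell}4^{h-j}\psi_j$, with the additional term $a\psi_\ell$ on blocks whose level-$\ell$ link is unselected. Its modulus is at most $4a/3$.

An unselected link of level $\ell$ has correlation of modulus $2Ka$. The modulus is at most $K(a/2+a)$ for a higher link, $4Ka/3$ for a spike, and $1+8Da/3\le Ka$ for a control or probe. Since $\varepsilon<1/4$, the next atom is a link of level $\ell$. By induction, all links precede all other atoms.

*Balanced states.* Call a state balanced if it consists of all links and some complete pairs of controls. The track part of the signal has mean zero on each track, so it lies in the span of the links. Giving each selected control the coefficient $1/\beta$ cancels its private signal, while the patterns cancel in pairs. What remains is the private signal of the unselected atoms. It is orthogonal to all selected atoms and is therefore the residual.

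In a balanced state, unselected controls have correlation $1$, probes have $\zeta\le1-\eta$, and spikes have less than $0.1$. If a control remains, the next atom must be a control. Let its pattern be $\mathbf p=\pm\mathbf p(\mathbf v)$.

*The effect of this control.* Let $\mathbf f_i$ denote the pattern of a control or probe. After the links are projected out, two distinct such atoms have inner product $\langle\mathbf f_i,\mathbf f_j\rangle/S$. By the Woodbury identity, projecting out the previously selected controls changes this to $\mathbf f_i^T\mathbf\Pi\mathbf f_j/S$, where

$$\mathbf\Pi=\Big(\mathrm{Id}+\eta\sum_{j\ \rm selected}\mathbf f_j\mathbf f_j^T\Big)^{-1},\qquad\|\mathbf\Pi-\mathrm{Id}\|\le\frac{2D}\beta .$$

The new control has projected squared norm $\beta+\mathbf p^T\mathbf\Pi\mathbf p/S$. Selecting it changes the correlation of every other unselected control or probe by

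$$-\frac{\eta\,\mathbf f_i^T\mathbf\Pi\mathbf p}{1+\eta\,\mathbf p^T\mathbf\Pi\mathbf p}=-\eta\big(\langle\mathbf f_i,\mathbf p\rangle+\theta_i\big),\qquad|\theta_i|\le2D\cdot\frac{3D}\beta<\frac14 .$$

These correlations all remain in $(0,2)$. Write them as $1+\eta t$. Up to errors smaller than $1/4$:

- the partner of the new control has $t=5d$;
- every other unselected control has $t\le5d-2$;
- both probes of a vector not orthogonal to $\mathbf v$ have $t\le5d-4$;
- one probe of each vector orthogonal to $\mathbf v$ has $t=5d+4$.

The residual moves by at most $\beta^{-1/2}$ in norm, so the spikes stay below $0.1+K/\sqrt\beta<0.9$ in modulus. Rule (1) permits a loss of at most $2\varepsilon\le\eta/2$. The next atom in the module is therefore a probe if the module contains a vector orthogonal to $\mathbf v$. Otherwise it is the partner, and the state is balanced again.

*Reading the answer.* In a module whose selected atoms are exactly its links and controls, all correlations have modulus below $1-\varepsilon$. An unfinished module that has selected no probe has a correlation of modulus at least one. Finished modules therefore receive no further selections while such a module remains.

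Prescribe as many steps as there are links and controls in total. Until a probe is selected, the private signal of the probes stays in the residual, whose norm is then at least of order $1/D$. Since $\|\mathbf x\|=O(S^2\sqrt N)$, the stopping rule with $\delta=N^{-3}$ is not triggered during this time, for large $\nu$. We conclude that $\Gamma^k$ contains a probe if and only if an orthogonal pair exists.

If there is no such pair, $\Gamma^k$ consists of the links and controls. For coefficients $\mathbf y$ on these normalised atoms, the private samples give $\|\mathbf y_{\rm control}\|\le2\|\mathbf\Phi\mathbf y\|$. The Gram matrix of the links has smallest eigenvalue $1-\cos(\pi/S)\ge S^{-2}$. Hence

$$\|\mathbf y_{\rm link}\|\le S\big(\|\mathbf\Phi\mathbf y\|+\sqrt7\,\|\mathbf y_{\rm control}\|\big),$$

and $\kappa=O(S^2)$. So condition 3) holds whenever there is no orthogonal pair. We can thus decide OV by running the assumed algorithm, and answering "yes" if it returns a probe or exceeds its time bound.

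*Parameters.* Take $0<\lambda<2\alpha/(1+\alpha)$ and $\nu^\lambda\le S<2\nu^\lambda$. Then

$$N=\nu^{2-\lambda+o(1)},\qquad\eta=\nu^{-\lambda-o(1)},$$

and conditions 1) and 2) hold. Since $\alpha(2-\lambda)>\lambda$, we have $N^{-\alpha}\le\eta/4$ for large $\nu$, as required. The input, including its generators, is constructed in time $\nu^{2-\lambda+o(1)}$. As $\lambda$ approaches $2\alpha/(1+\alpha)$,

$$(2-\lambda)(1+\alpha-c)\longrightarrow2-\frac{2c}{1+\alpha}<2 .$$

A suitable fixed $\lambda$ therefore contradicts the OV hypothesis. ∎

## VII. Discussion and Conclusion

Gradient Pursuit and LocOMP gain speed by approximating the projection while keeping the selection exact. For frames of small width and bounded frame ratio, the opposite choice gives a nearly linear operation count and retains the guarantees of weak OMP. Under the OV hypothesis, exact projection and exact selection cannot both be had at this cost in the worst case. Theorem 1 also gives a precise form to the explanation suggested in [5]: one atom may affect distant parts of the solution, but the total effect across a cut is only logarithmic in the condition number.

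The upper bounds count exact arithmetic operations. We have not analysed rounding errors, and we report no experiments. The factor $w^2L^4$ is large for long audio windows, so the result concerns growth with the signal length and does not establish a practical gain on the example in [5]. For images, the width is typically of order $\sqrt N$, and Theorem 2 is no longer subquadratic. Theorem 1 still applies there, with a bound proportional to the boundary of the region. Whether it leads to a comparably fast pursuit in two dimensions remains open.
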